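# The Expressive Power of FO(C) without Auxiliary Symbols

Claude

*Autonomous unpublished manuscript*

**Abstract.** FO(C) combines first-order logic with C-Log, a language for causal processes that make choices and create objects. Bogaerts, Vennekens, Denecker and Van den Bussche translated FO(C) into ∃SO(ID), existential second-order logic with inductive definitions. We prove a converse for infinite structures that uses no auxiliary symbols. Over a finite relational vocabulary with a predicate of arity at least two, causal theories define exactly the same classes of infinite structures as ∃SO(ID). These are the isomorphism-closed classes with a parameter-free Σ₁ definition in set theory. The theorem fails for monadic vocabularies, and it fails without object creation. On finite graphs, C-Log over the edge relation alone expresses existential quantification over any number of binary relations. We also show that unbounded querying accepts exactly the Σ¹₂ classes of finite structures.

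## 1 Introduction

A modelling language can be measured by what it says in a given vocabulary, or by what it says when extra symbols are introduced and then hidden. The two measures are usually far apart. For first-order logic (FO) on finite structures, the second one gives all of NP (Fagin 1974).

C-Log (Bogaerts et al. 2014a) describes non-deterministic causal processes, and its models are their final states. An example is

> **All** p[Applicant(p)]: **Select** o[Officer(o)]: Busy(o).

Each applicant is assigned an officer, but the model only records who is busy. The assignment looks like a hidden function. However, each choice is visible only inside the instance that makes it. A second-order witness must be shared by all instances.

Bogaerts et al. (2014b) showed that every FO(C) theory is equivalent to an ∃SO(ID) sentence. In the other direction, the obvious translation keeps the quantified predicates as auxiliary symbols. This leaves open what the constructs of C-Log can express by themselves.

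This paper answers the question for infinite structures, provided the vocabulary has a predicate E of arity at least two. There, auxiliary symbols add nothing. Moreover, C-Log defines every isomorphism-closed class that is Σ₁ in set theory. It is therefore as expressive, on infinite structures, as any language whose models are certified by a possibly transfinite run with first-order checkable steps. We also obtain a version for finite structures, with a bound on the arity of the hidden predicates.

The proof stores the witness in the *order* in which the atoms of E receive their truth values. The values themselves are dictated by the model and cannot carry it. The main obstacle is that the well-founded semantics lets false atoms justify one another in a circle. Object creation is what breaks these circles.

The closest earlier idea is the NP-hardness proof of Bogaerts et al. (2014b), which erases a guessed assignment by making two auxiliary predicates true of all propositional symbols. It resembles the saturation technique of Eiter and Gottlob (1995). We also use the evaluation game of Hintikka (1973) and the classical link between Σ₁ definitions and well-founded relations (Lévy 1965; Barwise 1972; Väänänen 1985). The new step is the removal of all auxiliary symbols.

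Section 2 recalls the semantics. Section 3 states the main theorems and gives the transformation. Section 4 illustrates the idea on three-colourability and can be read first. Section 5 contains complexity results and limits, and Section 6 concludes.

## 2 Preliminaries

Vocabularies are finite and contain only predicate symbols. Equality is built in and two-valued. The domain of a structure A is written D. We use the truth values **f** < **u** < **t** and Kleene's truth tables. An atom is *decided* if its value is not **u**.

### 2.1 Syntax of C-Log

Causal effect expressions are generated by

> C ::= P(x̄) | C ← φ | C **And** C | C **Or** C | **All** x[φ]: C | **Select** x[φ]: C | **New** x: C,

where the *conditions* φ are FO formulas. We allow tuples of variables and omit the condition **t**. A *causal theory* Δ is an expression without free variables. A predicate is *endogenous* if it occurs in an expression P(x̄), and *exogenous* otherwise.

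An FO(C) theory is a finite set of causal theories and FO sentences. Inductive definitions (Denecker and Ternovska 2008) are special causal theories. An ∃SO(ID) sentence quantifies predicates existentially in front of a finite set of inductive definitions and FO sentences.

### 2.2 Semantics of C-Log

We use the semantics of Bogaerts et al. (2014b). As in their Section 3.3, the growing domain is represented by a predicate U. This predicate belongs to the semantics and does not occur in theories.

A *selection* in D assigns an element to each instance of a **Select**, a disjunct to each instance of an **Or**, and pairwise distinct elements to some instances of **New**. Elements assigned to no **New** are *initial*.

A selection unfolds Δ into a tree. **All** branches over D, **And** branches in two, and the choice constructs follow the selection. A **New** without an assigned element ends its branch. A path to an atom is a *cause* of that atom. A path to a **New** with element d is the cause of U(d).

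In a three-valued state, the value of a cause is the minimum of the values of its conditions and of U(d) for the elements d bound on it by **All** or **Select**. Quantifiers in conditions are relativised to U. An exogenous atom has its value in A, capped by the values of U on its arguments.

The selection *succeeds* in A if, at every node whose enclosing conditions hold in A, a **Select** chooses an element satisfying its condition in A and a **New** has an element.

A *well-founded induction* starts with U true on the initial elements. All other U-atoms and all endogenous atoms start unknown. A step does one of two things:

- it makes true some unknown atoms that each have a true cause;
- it makes false a set of unknown atoms all of whose causes are false after the change (an *unfounded set*).

Limit stages collect the earlier decisions. Every such induction that cannot be extended ends in the well-founded fixpoint (Denecker and Vennekens 2007). Thus A is a *model* of Δ if, for some selection that succeeds in A, a well-founded induction ends in A with U true everywhere.

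Such an induction has three properties, which follow from the definition and the monotonicity of Kleene's tables.

- **(W1)** An atom that started unknown and is true at stage ξ has a true cause at a stage before ξ.
- **(W2)** If an endogenous atom is false at stage ξ, all its causes are false at ξ.
- **(W3)** A formula that is true or false at some stage keeps that value, and has it in A. In particular, U(d) is never false.

### 2.3 Σ₁ Classes

We work in ZFC. A class is Σ₁ if it is defined by a parameter-free formula ∃y δ(x,y) of set theory in which δ has only bounded quantifiers. Σ₁ properties are closed under conjunction, disjunction, existential quantification and bounded universal quantification (Lévy 1965). Truth of a fixed FO formula in a structure is expressible with bounded quantifiers.

## 3 A Transformation to C-Log

Throughout this section, σ is a vocabulary containing a predicate E of arity r ≥ 2.

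**Theorem 3.1.** *For an isomorphism-closed class K of infinite σ-structures, the following are equivalent.*

1. *K is the class of models of a causal theory over σ whose only endogenous predicate is E.*
2. *K is the class of σ-reducts of the infinite models of an FO(C) theory over some σ′ ⊇ σ.*
3. *K is the class of infinite models of an ∃SO(ID) sentence.*
4. *K is Σ₁.*

**Theorem 3.2.** *Let Φ be an existential second-order sentence over σ that quantifies only predicates of arity at most r. There are a causal theory Δ over σ and a constant c with the following properties. Every model of Δ satisfies Φ. Every model of Φ that is infinite, or has at least c false E-atoms, is a model of Δ.*

Section 3.1 introduces a normal form for witnesses, and Section 3.2 translates it into C-Log. Sections 3.3 and 3.4 then prove the two theorems.

### 3.1 A Normal Form

Fix integers k ≥ 1 and m ≥ 0.

**Definition 3.3.** A *board* on D consists of pairwise disjoint sets L, X, Y, Z ⊆ D, functions q₁,…,q_k: D → D and, if m > 0, a partition of Y × Z × D^(r−2) into possibly empty relations S₀,…,S_{m−1}.

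A *local formula* is built from the atoms L(x), X(x), Y(x), Z(x) and q_i(x) = q_j(y), with all quantifiers relativised to L.

**Definition 3.4.** A *test* is a pair (ψ, ≺). Here w ≺ x is a local formula, and ψ is an FO sentence built from σ-atoms, equalities, local formulas and atoms S_t(x̄). A board *passes* the test in A if it satisfies ψ together with A, and ≺ is well-founded on X.

We put formulas in negation normal form. Since the S_t form a partition, we may assume that they occur only positively.

The atom E(x,y,…,y) is called the *cell* [x,y], in *row* x and *column* y. The next definition describes the room needed to store a board in A.

**Definition 3.5.** A *layout* of A consists of:

- pairwise disjoint sets C, L₀,…,L_k, X, Y, Z, N ⊆ D, where |C| = k+5 and the L_j are nonempty and of equal cardinality;
- pairwise distinct E-atoms: *ticks* g₀,…,g_m, *gates* h₀,…,h_m, and one *event* [x,e_x] for each x ∈ X.

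These must satisfy four conditions.

- **(L1)** The gates are false in A.
- **(L2)** No argument of a tick, gate or event lies in C, Y, Z, N or any L_j.
- **(L3)** N is in bijection with the set of ticks and events that are false in A.
- **(L4)** All cells in rows from N are false. If m > 0, no true E-atom has an argument in N.

If m = 0 and all E-atoms are true, the gate is omitted. A board *fits* the layout if it has the same X, Y and Z, if L = L₀, and if every q_j takes its values in L₀.

**Lemma 3.6.** *From a test one can compute a causal theory Δ over σ, with E as its only endogenous predicate, such that:*

*(a) every model of Δ has a board that passes the test;*

*(b) if A has a layout and a fitting board that passes the test, then A is a model of Δ.*

### 3.2 From Tests to Causal Theories

We use the following abbreviations, where α is an E-atom and w, v are fresh variables.

> dec(α) = α ∨ ¬α
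>
> Skip = **All** w[**f**]: E(w,…,w)
>
> Assert(φ) = **Select** w[φ]: Skip
>
> Show(α,φ,φ′) = (α ← φ) **Or** (α ← ¬φ′)
>
> Signal(α,φ) = Assert(φ) **And** ( (α ← φ) **Or** ((**New** v: (α ← ¬∃w w=v)) ← φ) )

The formula dec(α) is never false, and it is true exactly when α is decided. Assert(φ) causes nothing, and it succeeds exactly when φ holds in the final model.

Call a condition *static* if it is a Boolean combination of equalities.

**Lemma 3.7.** *Consider a successful selection, a well-founded induction ending in a model, and a node of the unfolding whose enclosing conditions are static and true.*

1. *Suppose the node is α ← ¬φ. If α is false at stage ξ, then φ is true at ξ.*
2. *Suppose it is Show(α,φ,φ′), where φ and φ′ are never false. It gives α a true cause only when φ is true. If α is false at ξ, then φ′ is true at ξ.*
3. *Suppose it is Signal(α,φ). Then φ eventually becomes true. The node gives α a true cause only when φ is true. If α is false at ξ, then φ is true at a stage strictly before ξ.*

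*Proof.* No U-atom is ever false, so a cause is false only if one of its conditions is false. Items 1 and 2 now follow from (W2).

For item 3, success of Assert(φ) means that φ holds in the model. Hence φ is never false. If the first disjunct is selected, α is therefore never false.

If the second disjunct is selected, success gives the **New** an element v. The formula ∃w w=v has the value of U(v). So the cause of α is never true, and it is false only when U(v) is true. The only cause of U(v) has φ among its conditions. By (W1), φ was true at an earlier stage. ∎

The strict delay in item 3 is the reason for using **New**.

**The construction.** The *colours* are 0,…,k and four further symbols X, Y, Z, O. The theory begins with one **Select** that chooses an element c_i for each colour, and the arguments of atoms g₀,…,g_m, h₀,…,h_m. Its static condition says that the c_i are pairwise distinct and that these atoms are pairwise distinct.

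Write y ∈ C for ⋁_i y = c_i. The static formula ord(α) says that α differs from all g_t and h_t. Define

> seen(α) = ord(α) ∧ dec(α)
>
> Col_i(y) = y ∉ C ∧ seen([y,c_i])
>
> Free(y) = Col_X(y) ∨ Col_O(y)
>
> Ptr_j(x,y) = Col_j(y) ∧ seen([x,y])  (0 ≤ j ≤ k)
>
> Val_j(x,v) = ∃y (Ptr_j(x,y) ∧ Ptr₀(y,v))  (1 ≤ j ≤ k)
>
> Done(x) = ∃y (Free(y) ∧ seen([x,y])).

A row thus announces its colour, and k+1 pointers, by having the corresponding cells decided early.

A local formula χ is read by an FO formula ⟨χ⟩, defined as follows.

- ⟨L(x)⟩ is Col₀(x), and ⟨¬L(x)⟩ is x ∈ C ∨ ⋁_{i≠0} Col_i(x). The sets X, Y, Z are read in the same way from their colours.
- ⟨q_i(x) = q_j(y)⟩ is ∃v,w (Val_i(x,v) ∧ Val_j(y,w) ∧ v = w). For the negated atom, use v ≠ w.
- ⟨·⟩ commutes with ∧, ∨, ∀ and ∃.

Finally, put

> Ready(x) = ∀w (⟨¬X(w) ∨ ¬(w ≺ x)⟩ ∨ Done(w))
>
> Hold(t,φ) = h_t ← ¬φ.

Under the outer **Select** comes the **And** of four expressions.

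*Rows.* Here y ∈ ū abbreviates y = u ∨ ⋁_j y = u_j.

> **All** x: **Select** u,u₀,…,u_k,e [u ∈ C ∧ u₀,…,u_k,e ∉ C ∧ (u = c_X ⇒ ord([x,e]))]:
>
> ( (Signal([x,e], Free(e) ∧ Ready(x)) ← u = c_X)
>
> **And** **All** y,z̄ [ord(E(x,y,z̄)) ∧ ¬(u = c_X ∧ (y,z̄) = (e,…,e))]:
>
> Show(E(x,y,z̄), y ∈ ū ∨ dec(g_m), y ∈ ū ∨ dec(g₀)) ).

*Clock.* This is the **And** of Signal(g_t, τ_t) for 0 ≤ t ≤ m, where

> τ₀ = ¬h₀ ∧ (∀x ⋀_{j=0}^{k} ∃y Ptr_j(x,y)) ∧ ∀w (⟨¬X(w)⟩ ∨ Done(w))
>
> τ_t = ¬h_t ∧ dec(g_{t−1})  (t ≥ 1).

*Store.* This part is present only if m > 0. Let At(α,s) be Show(α, dec(g_s), dec(g_s)) ← ord(α).

> **All** x,y,z̄: ( Hold(0, ⟨¬Y(x) ∨ ¬Z(y)⟩) **Or**
>
> ( Hold(0, ⟨Y(x) ∧ Z(y)⟩) **And** **Or**_{s<m} (At(E(x,y,z̄), s) **And** At(E(y,x,z̄), m−1−s)) ) ).

*Play.* This expression is obtained from ψ. Outside the local formulas, replace ∧, ∨, ∀, ∃ by **And**, **Or**, **All**, **Select**. Then replace the leaves:

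- a σ-literal or equality literal λ becomes Assert(λ);
- a local formula χ becomes Hold(0, ⟨χ⟩);
- an atom S_t(x,y,z̄) becomes

> Hold(0, ⟨Y(x) ∧ Z(y)⟩) **And** Hold(t+1, seen(E(x,y,z̄))) **And** Hold(m−t, seen(E(y,x,z̄))).

Call the resulting theory Δ₁. If m > 0, take Δ = Δ₁.

If m = 0, take Δ = Δ₁ **Or** Δ₂, where Δ₂ handles structures without a false E-atom. It is obtained from Δ₁ by omitting the gate, replacing Play by Assert(∀x̄ E(x̄)), and replacing ¬h₀ in τ₀ by ⟨ψ⟩. In ⟨ψ⟩, the E-atoms of ψ become **t**, while its other σ-literals and its equality literals are unchanged.

For theories with the same endogenous predicates, **Or** takes the union of the model classes. Indeed, in a model no element is assigned to a **New** in the unselected disjunct, because that element would never be created. We can therefore treat Δ₁ and Δ₂ separately.

*Proof of Lemma 3.6(a).* Fix a model A of Δ₁, a successful selection and an induction ending in A. Write u(x), u_j(x) and e(x) for the choices made for row x.

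*Step 1: the ticks.* Let η_t be the first stage at which τ_t is true. Apart from Skip, only the Signal of g_t gives it a cause. By Lemma 3.7(3) and (W1), g_t is unknown at all stages up to and including η_t. Since τ_{t+1} contains dec(g_t), we have η₀ < … < η_m. Also, h_t is false at η_t. By Lemma 3.7(1):

> (∗) for every node Hold(t,φ) of the unfolding, φ is true at η_t.

Call a stage *early* if it is at most η₀. At an early stage all ticks are unknown.

*Step 2: the visible cells.* Suppose seen([x,y]) is true at an early stage ξ. Up to ξ, Store provides no true cause. The cell is governed by exactly one of the two parts of Rows. Lemma 3.7 and (W1) leave two possibilities:

- (i) y is one of u(x), u₀(x),…,u_k(x);
- (ii) u(x) = c_X, y = e(x), and Free(y) ∧ Ready(x) was true strictly before ξ.

*Step 3: the board.* Give an element y ∉ C the colour i for which u(y) = c_i. Among the elements chosen for a row, only u lies in C. By Step 2, if Col_i(y) is true at an early stage, then y has colour i. Let L, X, Y, Z be the classes of the colours 0, X, Y, Z.

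At η₀, for every x and every j ≤ k, some y satisfies Ptr_j(x,y). This y has colour j, so Step 2 places it among u₀(x),…,u_k(x). These k+1 elements therefore have the colours 0,…,k in some order. Let p_j(x) be the one of colour j, and put q_j = p₀ ∘ p_j.

Step 2 now gives two facts at every early stage. If Ptr_j(x,y) is true, then y = p_j(x). If Done(x) is true, then Ready(x) was true at a strictly earlier stage. Induction on formulas yields:

> (∗∗) if ⟨χ⟩ is true of a tuple at an early stage, then χ holds of that tuple on the board.

For the universal quantifier, note that no U-atom is false. A true universal formula therefore has a true matrix at every element of D.

*Step 4: well-foundedness.* By τ₀ and (∗∗), Done(x) is true at η₀ for all x ∈ X. Let ρ(x) be the first stage at which it is true. Then Ready(x) is true before ρ(x). If w ∈ X and w ≺ x, then (∗∗) forces Done(w) to be true at that earlier stage. So ρ(w) < ρ(x), and ≺ is well-founded on X.

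*Step 5: the relations S_t.* Suppose m > 0. By (∗) and (∗∗), the instance (x,y,z̄) of Store selects its second disjunct exactly when x ∈ Y and y ∈ Z. Put such a tuple into S_s if it selects the index s.

Let α be one of E(x,y,z̄) and E(y,x,z̄), and suppose ord(α). Exactly one node At(α,s′) occurs in the unfolding. The row of α does not have colour X, so α is not governed by a Signal. The second argument of α has colour Y or Z, so it is not among the elements ū chosen for that row. Hence Rows gives α no true cause before g_m is decided.

By Lemma 3.7(2) and (W1), if α is decided at η_t, then so is g_{s′}. Consequently s′ < t.

Now suppose Play reaches a leaf S_t(x,y,z̄). Its first Hold gives x ∈ Y and y ∈ Z, so the tuple lies in some S_s. Its other two Holds give s < t+1 and m−1−s < m−t. Thus s = t.

*Step 6: the sentence.* Every leaf reached by Play is true. For literals this follows from success, for local formulas from (∗) and (∗∗), and for the S_t from Step 5. Induction from the leaves shows that ψ holds.

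For a model of Δ₂, Steps 1–4 are the same, without (∗). All E-atoms are true in A. Together with (W3), this extends (∗∗) to ψ. Since ⟨ψ⟩ is true at η₀, the board passes the test. ∎

*Proof of Lemma 3.6(b).* Suppose first that the layout has gates. We define a selection for Δ₁.

- The outer **Select** follows the layout.
- Elements of L_j, X, Y, Z receive the corresponding colour. All other rows choose u = c_O.
- Choose p₀: D → L₀ so that it is bijective on each of L₁,…,L_k. For j ≥ 1, let p_j(x) be the element of L_j that p₀ sends to q_j(x). Row x chooses u_j = p_j(x) for 0 ≤ j ≤ k. It chooses e = e_x if x ∈ X, and an element of L₀ otherwise.
- Store follows the board, and Play follows a winning strategy for ψ.
- Every Show and Signal selects its first disjunct if its atom is true in A, and its second otherwise.
- The **New** nodes that are reached receive the elements of N, by (L3).

The initial elements are thus those outside N. We describe an induction that gives each atom its value in A.

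First decide all cells [x,u(x)] and [x,p_j(x)]. By (L2) and the disjointness of the sets, each is governed only by its Show in Rows, where y ∈ ū holds. If the cell is false in A, its cause is already false. If it is true, then x ∉ N by (L4). All elements bound on its cause are then initial, so the cause is true.

From now on, ⟨χ⟩ is true whenever the local formula χ holds. This follows by induction on χ, since all existential witnesses needed lie in the sets L_j and are initial. The free variables may denote elements of N. All causes of h₀ are therefore false, and we make h₀ false.

Next treat the elements of X in a well-order extending ≺. When x is reached, Free(e_x) ∧ Ready(x) is true. If its event is true in A, it has a true cause. Otherwise we create the associated element of N, after which the event can be made false. In both cases Done(x) becomes true.

Now τ₀ is true, and we decide g₀ in the same way as an event.

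Suppose g_t has been decided, with t < m. Decide every atom α that has a node At(α,t). If α is true in A, its arguments are initial by (L4), and that node gives a true cause. If α is false, its causes from Store and from Rows are both false. Every Hold(t+1,·) reached by Play refers to one of these atoms. So we can make h_{t+1} false and then decide g_{t+1}.

Once g_m is decided, all of N has been created. Rows then decides the remaining atoms as in A.

The selection succeeds. Its static conditions hold by construction, the conditions of its Signals have become true, and the literals asserted by Play hold in A.

If the layout has no gate, all E-atoms are true and N is empty. Use Δ₂. All elements are initial, so ⟨ψ⟩ is true once the colour and pointer cells are decided. The rest of the induction is unchanged. ∎

### 3.3 From Σ₁ Classes to Tests

The first lemma is classical. We include the proof to show that no additional elements are needed.

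**Lemma 3.8.** *Let K be an isomorphism-closed Σ₁ class of infinite structures. There are predicates W̄, including a binary ε, and an FO sentence θ with the following property: A ∈ K if and only if A has an expansion that satisfies θ and in which ε is well-founded.*

*Proof.* Let ∃y δ(x,y) define K. The sentence θ says that ε is extensional and that there is an element a such that:

- (D,ε) satisfies "a is a structure and ∃y δ(a,y)";
- a further binary predicate is the graph of an isomorphism from A onto the structure described by a in (D,ε).

Suppose ε is well-founded. The Mostowski collapse turns (D,ε) into a transitive set. Bounded formulas are absolute for transitive sets, so a collapses to a member of K that is isomorphic to A.

Conversely, let A ∈ K. We may assume that D is an infinite cardinal κ. Take a transitive set containing A and a witness y. Take an elementary submodel of size κ that contains y and includes the transitive closure of {A}. Its collapse fixes A. Transporting the collapsed membership relation to D gives the expansion. ∎

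**Lemma 3.9.** *Let m = 0. Every σ-structure of infinite cardinality κ has a layout with |L₀| = |X| = κ.*

*Proof.* Put Y = Z = ∅. If there is a false E-atom, choose one as the gate. Let F be the finite set of its arguments, or the empty set if there is no gate.

Suppose κ rows x contain a true cell [x,e_x]. Split D into three parts of size κ. For some parts D′ and D″, possibly equal, κ of these rows have x ∈ D′ and e_x ∈ D″. Use the cell of one of these rows as the tick. The others form X, with their cells as events. Choose C and the L_j inside a part different from D′ and D″, avoiding F. Put N = ∅.

Otherwise, κ rows outside F contain only false cells. Among them choose disjoint sets X, N, L₀,…,L_k of size κ, the set C, and two more elements a and e. Take [a,e] as the tick and the cells [x,e], for x ∈ X, as the events. ∎

*Proof of Theorem 3.1.* The implication 1 ⇒ 2 is immediate, and 2 ⇒ 3 is the translation of Bogaerts et al. (2014b).

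For 3 ⇒ 4, membership is witnessed by an injection of ω into D, an expansion, and a well-founded induction for each definition. Given the set of atoms, that these objects are witnesses is expressible with bounded quantifiers. Including the selections among the witnesses gives 2 ⇒ 4 directly as well.

For 4 ⇒ 1, take θ and W̄ from Lemma 3.8. Add binary predicates H and R to W̄. Add to θ that H is the graph of a function from D to X, and that x ε y implies R(H(x),H(y)).

For each W in W̄, of arity a, reserve board functions q_{W,1},…,q_{W,a}. Reserve one more function q₁. Replace W(x₁,…,x_a) by the local formula

> ∃v (L(v) ∧ ⋀_i q_{W,i}(v) = q₁(x_i)).

Let ψ be the resulting sentence, and let ≺ be the formula replacing R. This is a test with m = 0.

Any board that passes it defines relations satisfying θ. The relation ε is then well-founded, because H maps it into a well-founded relation. So A ∈ K.

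Conversely, let A ∈ K have size κ, and take a layout from Lemma 3.9. Choose witnesses for θ in which H is a bijection onto X and R is the image of ε. Let q₁ be an injection of D into L₀ that misses a value o.

If W is nonempty, enumerate its tuples by L₀, allowing repetitions. Let q_{W,i}(v) be the q₁-image of the i-th component of the v-th tuple. If W is empty, let these functions be constantly o. Outside L₀, give them the value o in either case.

This board fits the layout and passes the test. Lemma 3.6 finishes the proof. ∎

### 3.4 From Finite Structures to Tests

*Proof of Theorem 3.2.* Let Φ be ∃W₁…W_p θ. By adding dummy arguments, assume that every W_a has arity r. Take k = 3 and m = 2^(64p). Regard each t < m as a bit string indexed by triples (a,i,j), with 1 ≤ a ≤ p and 1 ≤ i,j ≤ 8.

Replace W_a(x,x′,z̄) in θ by

> ∃y,y′ ( q₃(y) = q₁(x) ∧ q₃(y′) = q₁(x′) ∧ ⋁ (q₂(x) = q₂(d_i) ∧ q₂(x′) = q₂(d_j) ∧ S_t(y,y′,z̄)) ),

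where the disjunction ranges over all i, j, t such that bit (a,i,j) of t is 1. Let ψ be the result, prefixed by ∃d₁…d₈. Let ≺ define the empty relation. A board passing this test defines witnesses for Φ.

Conversely, let A be a model of Φ with n elements and at least c false E-atoms. Taking c large also makes n large. Choose m+1 false atoms as gates.

If there are m+1 true E-atoms, use them as ticks and put N = ∅. Otherwise, at most rm elements occur in true E-atoms. Outside these elements and the arguments of the gates, choose m+1 elements b for the ticks [b,b], and m+1 other elements for N.

Only a bounded number of elements has been used. For large n we can therefore complete the layout, with X = ∅ and with the six sets L₀,…,L₃, Y, Z of size ℓ = ⌊n/7⌋. We may also assume ℓ ≥ 8 and n ≤ 8ℓ.

Split D into eight nonempty classes of size at most ℓ, and pick d_i in class i. Choose functions into L₀ as follows:

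- q₁ is injective on each class;
- q₂ is constant on each class and separates the classes;
- q₃ is bijective on Y and on Z.

For (y,y′,z̄) ∈ Y × Z × D^(r−2), define t as follows. Bit (a,i,j) is 1 if W_a(x,x′,z̄) holds for some x in class i and x′ in class j with q₁(x) = q₃(y) and q₁(x′) = q₃(y′). Put the tuple into S_t. Such x and x′ are unique when they exist, so the displayed formula defines W_a. The board therefore passes the test.

Lemma 3.6 gives a theory that is sound for Φ and has all these finite structures as models. Join it by **Or** to the theory that Theorem 3.1 gives for the infinite models of Φ. ∎

### 3.5 C-Log and Other Languages

**Corollary 3.10.** *Let K be an isomorphism-closed Σ₁ class of σ-structures. Its infinite members are the models of a causal theory over σ. This applies in particular to classes defined in FO(C), in FO(ID), or in least or inflationary fixpoint logic, with any auxiliary predicates hidden.*

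*Proof.* Being infinite is Σ₁, so Theorem 3.1 applies. In each of the listed languages, satisfaction is witnessed by the hidden predicates, any selections, and the stage sequences of the inductions involved. ∎

Below, graphs are undirected and have no loops.

**Corollary 3.11.** *Every class of finite graphs definable by existential quantification over unary and binary relations is the class of finite models of a causal theory over {E}.*

*Proof.* Include the graph axioms in Φ. A graph with n vertices has at least n false atoms, so Theorem 3.2 misses only finitely many graphs up to isomorphism. Let the FO sentence φ define those. Join the theory by **Or** to

> Assert(φ) **And** **All** x,y: (E(x,y) **Or** Skip). ∎

An NP property of graphs outside C-Log would thus need second-order quantifiers of arity greater than two. The question whether higher arities are needed goes back to Fagin (1975).

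## 4 Example: Three-Colourability

For a specific property, much less machinery may suffice. Here the colour of a vertex x is the time at which the loop E(x,x) is found to be false. The two directions of one edge {a,b} act as ticks. Put

> Is₀(x) = E(a,a) ← E(x,x)
>
> Is₁(x) = (E(x,x) ← ¬E(a,b)) **And** (E(b,b) ← E(x,x))
>
> Is₂(x) = E(x,x) ← ¬E(b,a).

Consider the theory that starts with **Select** a,b[a ≠ b] and continues with the **And** of:

> E(a,b) ← ¬E(a,a)
>
> E(b,a) ← E(a,b) ∧ ¬E(b,b)
>
> Is₀(a) **And** Is₁(b)
>
> **All** x,y[x ≠ y ∧ {x,y} ≠ {a,b}]: (Skip **Or** (E(x,y) **And** **Or**_{i≠j} (Is_i(x) **And** Is_j(y)))).

A graph is a model exactly when it has an edge and is three-colourable.

Suppose a graph is a model. It has no loops, so E(a,b) and E(b,a) become true, at stages s₁ < s₂. Let d(x) be the stage at which E(x,x) becomes false. By (W1) and (W2):

- a node Is₀(x) forces d(x) ≤ d(a) < s₁;
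- a node Is₁(x) forces s₁ ≤ d(x) ≤ d(b) < s₂;
- a node Is₂(x) forces s₂ ≤ d(x).

The edges choose the colours of their endpoints independently, but these inequalities force their choices to agree.

Conversely, take a colouring with a in class 0 and b in class 1, and select accordingly. The loops of class 0 form an unfounded set. Then E(a,b) becomes true, and the loops of class 1 form an unfounded set. Then E(b,a) becomes true, and the remaining loops become false. All other atoms are decided directly by the selection.

## 5 Complexity Results and Limits

### 5.1 Complexity of Inference

The *unbounded query* inference of Bogaerts et al. (2014b) takes a causal theory Δ, a proposition P, and a finite structure I for the exogenous predicates. It accepts if Δ has a model in which P holds, the exogenous relations are those of I, and the initial elements are exactly those of I. The model may be infinite.

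Bogaerts et al. showed that every decidable isomorphism-closed class can be accepted in this way. Without choice, the well-founded semantics over the natural numbers defines the Π¹₁ sets (Schlipf 1995). For the exact answer here, we use the fact that a set of natural numbers is Σ₁ if and only if it is Σ¹₂ (Lévy 1965; Jech 2003, Lemma 25.25).

**Theorem 5.1.** *An isomorphism-closed class of finite structures is accepted by an unbounded query, with arbitrary endogenous predicates, if and only if it is Σ¹₂. Satisfiability of causal theories is Σ¹₂-complete, even over a single binary predicate.*

*Proof.* Acceptance and satisfiability assert the existence of a structure, a selection and an induction. Both are Σ₁, which gives the upper bounds.

Let S be a Σ¹₂ class. Add a unary predicate Nat. The infinite structures whose part outside Nat belongs to S form a Σ₁ class. Take W̄ and θ for it from Lemma 3.8. Let Δ be the **And** of:

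> **New** x: Nat(x)
>
> **All** x[Nat(x)]: **New** y: Nat(y)
>
> **All** x̄: (W(x̄) **Or** (W(x̄) ← **f**)), for each W in W̄
>
> **All** x[∀y (y ε x ⇒ Acc(y))]: Acc(x)
>
> P ← θ ∧ ∀x Acc(x).

The first two lines add countably infinitely many elements, which form Nat. The third guesses W̄. The fourth defines the well-founded part of ε. So the query accepts exactly S.

For satisfiability, fix a Σ¹₂-complete set B. The class of infinite {E}-structures for which "n ∈ B" holds is Σ₁, by a formula computable from n. It is nonempty exactly when n ∈ B. The proof of Theorem 3.1 computes a causal theory for it. ∎

On finite structures, a restriction such as the arity bound in Theorem 3.2 is probably unavoidable.

**Theorem 5.2.** *Let σ have maximal arity r ≥ 2. For a fixed FO(C) theory over σ, model checking on n-element structures is in NSPACE(n^r log n). Hence FO(C) over σ does not define all NP classes of finite σ-structures, unless NP ⊆ NSPACE(n^r log n).*

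*Proof.* Treat each causal theory separately. There are O(n^r) atoms. Guess the initial elements and, for every atom, the step at which it is decided. Each step must decide only true atoms or only false atoms. These data determine all stages and take O(n^r log n) bits.

Traverse the unfolding depth first, guessing the selection on the way. Keep one mark per element to check that the elements assigned to **New** are distinct and not initial. Check success at each node.

At a cause of a false atom, check that the cause is false at the stage where that atom becomes false. At a cause of a true atom, mark the atom if the cause is true at the stage preceding its decision. Accept if all true endogenous atoms, and all U-atoms of non-initial elements, are marked. These are exactly the requirements on a well-founded induction. The unfolding has constant depth, so the current path takes logarithmic space.

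For the last claim, encode a word of length n by the cells of a directed path, with loops at the positions carrying a 1. ∎

### 5.2 The Hypotheses of Theorem 3.1

**Theorem 5.3.** *Over every vocabulary, some isomorphism-closed Σ₁ class of infinite structures is not the class of infinite models of any FO(C) theory without **New**.*

*Proof.* Consider structures in which all atoms are false. Such a structure is a model of a causal theory without **New** exactly when some successful selection makes all causes false in it. Indeed, the endogenous atoms then form a single unfounded set.

The existence of this selection is first-order. Translate atom-expressions to **f**, **And** to ∧, **Or** to ∨, rules to implications, **All** to a restricted ∀, and **Select** to a restricted ∃.

By the upward Löwenheim–Skolem theorem, the theory cannot single out the countably infinite structures with all atoms false. That class is Σ₁. ∎

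For the last result we use Morley's theorem: a sentence of L_{ω₁ω} with a model of cardinality at least ℶ_{ω₁} has arbitrarily large models (Morley 1965; Keisler 1971).

**Theorem 5.4.** *If all predicates of σ have arity at most one, some isomorphism-closed Σ₁ class of infinite σ-structures is not the class of infinite models of any FO(C) theory over σ.*

*Proof.* Call a structure *full* if all its atoms are true. Let K consist of the infinite full structures of size at most ℶ_{ω₁}. The size bound says that the domain has an injection into a set whose members all have countable rank. So K is Σ₁.

Let a full structure A be a model of a causal theory, and fix a witnessing selection. No atom ever becomes false. We may therefore use the induction that, at each step, makes true all atoms having a true cause. We show that it ends before stage ω².

Let st_ξ(a) be the set of unary predicates, including U, that are true of a at stage ξ. The *type* of a tuple at ξ consists of its equality pattern, the sets st_ξ of its components, and the values of the nullary predicates.

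*Claim.* Suppose φ(ā) is true at ξ. Suppose that at some ξ′ ≥ ξ, the tuple b̄ has the type that ā had at ξ. Then φ(b̄) is true at ξ′.

To prove it, extend the partial injection ā ↦ b̄ to a permutation π. Close each maximal path a₀ ↦ … ↦ a_l by sending a_l to a₀, and fix all elements outside the two tuples. Along such a path,

> st_ξ(a_{i+1}) ⊆ st_ξ′(a_{i+1}) = st_ξ(a_i).

Hence st_ξ(a_l) ⊆ st_ξ′(a₀). It follows that st_ξ(a) ⊆ st_ξ′(π(a)) for every a. Invariance under isomorphism and monotonicity of Kleene's tables give the claim.

Let G(ξ) be the set of pairs (φ,τ) such that φ is a condition of the theory and, at some stage at most ξ, φ was true of a tuple that then had type τ. These sets increase within a finite set. So G(ω·j) = G(λ) for some natural number j, where λ = ω·(j+1).

A cause that is true at λ binds finitely many elements. Their type at λ is already attained at some ξ with ω·j ≤ ξ < λ. By the claim and the choice of j, the cause is true at ξ. Thus stage λ is a fixpoint.

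Now suppose an FO(C) theory defines K among infinite structures, and take a full model of size ℶ_{ω₁}. For each causal theory, add predicates for its selection and for its countably many stages. One L_{ω₁ω} sentence states that:

- the structure is full and satisfies the FO sentences;
- the selections succeed;
- the stages form inductions ending with all atoms true.

By Morley's theorem this sentence has larger models. Their reducts are models of the theory outside K, a contradiction. ∎

## 6 Conclusion

Over a relational vocabulary with a predicate of arity at least two, C-Log defines exactly the isomorphism-closed Σ₁ classes of infinite structures. On those structures, the translation of FO(C) into ∃SO(ID) can be reversed without adding a symbol, and no further construct with a Σ₁ semantics can increase the expressive power. Both object creation and the non-monadic predicate are needed.

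The finite case is not completely determined. For maximal arity r ≥ 2, C-Log expresses existential quantification over r-ary relations, except possibly on structures with boundedly many false E-atoms, and its model checking is in NSPACE(n^r log n). An exact description between these bounds remains open.
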